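\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\obr}{\mathit{obr}}
\newcommand{\fix}{\mathit{fix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Budget-Constrained Multi-Battle Contests:\\ One Player against Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget-constrained multi-battle contest, the players bid in $T$ successive auctions, and whoever collects the most value wins.
For two players, Cheng, Chen and Hon found the budget ratio that guarantees a win to the player favoured in ties.
When an adversary picks each value from $\{0,1\}$, this ratio tends to $3$ in first-price auctions and to $4$ in all-pay auctions.
They left contests with more players open.

We extend their theorem to any number $n$ of colluding rivals with separate budgets and scores.
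For first-price auctions with value set $\{0,1\}$, we determine the optimal ratio up to an absolute additive constant, for all $n$, all $T\ge2$ and all rival budgets.
With equal budgets it is $n(1-T^{-1/n})+O(1)$.
If losers pay a fraction $\alpha$ of their bids, the equal-budget ratio tends, as $T\to\infty$, to a number between $(1+\alpha)n+2$ and $(1+\alpha)n+2.45$.
If instead every battle has value $1$, the equal-budget ratio is $\ln\min\{n,T/\ln T\}+O(1)$ in first-price auctions, and tends to exactly $n+1$ in standard all-pay auctions.
\end{abstract}

\section{Introduction}
Patent races \cite{HV}, primary elections \cite{KP} and other competitions that are settled in stages have long been studied as multi-battle contests \cite{KK}.
Cheng, Chen and Hon \cite{CCH} proposed a worst-case view of such contests.
Each battle is an auction, unspent money is worthless, and only the final ranking matters.
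They asked how much richer than her opponent a player must be in order to be sure of winning, and called the answer the \emph{optimal budget ratio} (OBR).

Their main theorem concerns two players and $T$ first-price auctions whose values are chosen online from $\{0,1\}$.
It gives the OBR as $3\lceil T/2\rceil/(\lceil T/2\rceil+2)$, which tends to $3$.
They also solved the all-pay and fixed-value variants, and named contests with more players as a challenge for future work.

In this paper, one player faces $n$ rivals and must finish with at least as many points as each of them.
The two-player theorem says little about this game.
If the rivals have equal budgets, then ignoring all but one of them gives a lower bound below $3$, while merging them gives an upper bound of $3n$.
The two-player dynamic program does not carry over directly either, since a position now involves $n$ scores and $n$ real budgets.
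We replace it by a potential function for the upper bounds, and by explicit strategies of the rivals for the lower bounds.

Section~2 defines the game. Sections~3 and~4 treat the value set $\{0,1\}$ and the fixed value~$1$, respectively, and Section~5 lists what remains open.

\subsubsection*{Our Results.}
Scale the rivals' budgets so that $1=b_1\ge\dots\ge b_n>0$, and let $\Sigma$ be their sum.
For real $T>1$, define $\mu=\mu(T)\in(0,1)$ and $\Lambda(T)$ by the water-filling rule
\begin{equation}\label{eq:water}
 \prod_{i=1}^n\max\{1,b_i/\mu\}=T,\qquad \Lambda(T)=\sum_{i=1}^n\max\{0,b_i-\mu\}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that, for first-price auctions with value set $\{0,1\}$ and every $T\ge2$,
\[
 \Lambda(T)-3\ \le\ \mathrm{OBR}\ \le\ \Lambda(T)+8 .
\]
For long contests we obtain a narrower window.
With the same value set and any all-pay ratio $\alpha\in[0,1]$, we prove (Theorem~\ref{thm:allpay})
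\[
 (1+\alpha)\Sigma+2\ \le\ \lim_{T\to\infty}\mathrm{OBR}\ \le\ (1+\alpha)\Sigma+2+0.45\,b_2 ,
\]
where $b_2=0$ if $n=1$.
For one rival the two sides agree, and include the limits $3$ and $4$ of \cite{CCH}.
For many equal rivals, the factor $3$ of the two-player theorem falls to $1+O(1/n)$ per rival.

For the fixed value $1$ we assume equal budgets.
The first-price ratio then grows only logarithmically in $n$, whereas the all-pay ratio of a long contest grows linearly (Theorems~\ref{thm:fixed} and~\ref{thm:fixedallpay}).
The table lists our results for equal budgets. Every $O(1)$ is bounded by an explicit absolute constant.

\begin{center}
\begin{tabular}{llcl}
\hline
Values & Auction & Limit, one rival \cite{CCH} & $n$ rivals\\
\hline
$\{0,1\}$ & first-price & $3$ & $n(1-T^{-1/n})+O(1)$ for $T\ge2$;\\
 & & & limit in $[n+2,\ n+2.45]$\\
$\{0,1\}$ & all-pay & $4$ & limit in $[2n+2,\ 2n+2.45]$\\
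$1$ & first-price & $1$ & $\ln\min\{n,T/\ln T\}+O(1)$ for $T\ge2$\\
$1$ & all-pay & $2$ & limit exactly $n+1$\\
\hline
\end{tabular}
\end{center}

\subsubsection*{Related Work.}
The closest work is \cite{CCH}, from which we take the model and one closed form (Fact~\ref{fact:cch}).
The two-player contest is a \emph{poorman bidding game} in the sense of Lazarus et al.\ \cite{LLPSU}.
Later two-player results include infinite-duration games \cite{AHI}, sure winning under all-pay bidding \cite{AIT}, and races with integer bids \cite{AMSTZ}.
Letting the bid depend on the current lead, as our ladders do, is an idea present in \cite{CCH,AHI}.

Bidding games with more players were studied recently by Avni and Murra \cite{AM} for integer bids, and by Brice et al.\ \cite{BGHKMN} for real bids.
These papers address determinacy, equilibria and computation on general graphs.
The algorithm of \cite{BGHKMN} computes winning budget regions, with a running-time bound that is doubly exponential in the horizon.
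We know of no earlier estimate of the multi-player OBR beyond those implied by the two-player case.

When a bidder cares only about her own share, it is customary to merge her opponents \cite{BF,FKKMT}.
Our results show that merging loses a factor approaching $3$ in long first-price contests with value set $\{0,1\}$, and an unbounded factor with a fixed value.
Securing a proportional share by equal bids is well known \cite{KQT,HDM}, and Lemma~\ref{lem:fixup1} begins in that way.
Anbarci, Cingiz and Ismail \cite{ACI} study equilibria of multi-player dynamic Blotto games, where battles are decided at random.

\section{Preliminaries}

\subsection{The Game Model}
There is a \emph{dealer} $P_0$ (she) and there are $n$ \emph{rivals} $P_1,\dots,P_n$ (each he), with known budgets $1=b_1\ge\dots\ge b_n>0$.
We put $b_{n+1}=0$ and $\Sigma=\sum_i b_i$.
In each of $T$ turns a value is announced, and every player makes a nonnegative real bid within the budget that this player has left.
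The highest bidder pays the bid and scores the value.
All other players pay $\alpha$ times their bids, where $\alpha\in[0,1]$ is the \emph{all-pay ratio}.
Thus $\alpha=0$ is the first-price auction and $\alpha=1$ is the standard all-pay auction.
The dealer wins tied auctions, and she wins the contest if no rival ends with a higher score than hers.

\subsection{Problem Definition}
As in \cite{CCH}, the opposition is omnipotent.
The rivals act together, and they see the dealer's bid before making theirs.
They cannot transfer money or points.
In the \emph{value-set} game they also choose each value from $\{0,1\}$; in the \emph{fixed-value} game all values are $1$.

The OBR is the infimum of the budgets with which the dealer has a winning strategy.
We write $\obr_\alpha(T)$ for the OBR of the value-set game, and $\fix_\alpha(n,T)$ for that of the fixed-value game with $b_1=\dots=b_n=1$.
The dealer's \emph{winning cost} is the sum of her winning bids.

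To show that a budget $B$ suffices, it is enough to give a winning strategy whose total payment never exceeds $B$.
Every bid is then affordable, because the rivals could let it win.

For lower bounds, fix an arbitrarily small $\epsilon>0$.
A rival \emph{blocks at} $\theta$ if he answers a bid $x<\theta$ with $\min\{\theta,x+\epsilon\}$, and any other bid with $0$.
The other rivals bid $0$.
He then pays at most $\theta$, and the dealer can win the turn only by paying at least $\theta$.

\begin{fact}[Cheng, Chen and Hon {\cite[Section 3.1]{CCH}}]\label{fact:cch}
For integers $0\le p\le q$, let
\[
 m_{p,q}=\frac{p\,(q-p+3)}{(q-p+1)(q+2)} .
\]
For $1\le p\le q$, let $r_{p,q}=m_{p,q}-m_{p-1,q}\in(0,1]$.
Then $r_{p,p}=1$, and $m_{p,q}=(1-r_{p,q})\,m_{p,q-1}$ for $p<q$.
\end{fact}

\section{Bounding the Optimal Budget Ratio: Value Set}
As observed in \cite{CCH}, the dealer loses as soon as a rival is ahead of her, since all later values can be set to $0$.
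Also, $\obr_\alpha(T)$ is nondecreasing in $T$.
Our dealer bids $0$ on turns of value $0$, so we only describe turns of value $1$.

\subsection{Analysis for First-Price Auctions}
To see where \eqref{eq:water} comes from, suppose that all $b_i=1$.
A rival who blocks at $1/h$ can do so until the dealer has $h$ points.
If successive rivals use $h=\rho,\rho^2,\dots,\rho^n\approx T$, then each of them costs her about $1-1/\rho$, for a total of about $n(1-T^{-1/n})$.
The main task is to show that no adaptive attack does much better.

\subsubsection*{The Reserve Function.}
Let $k$ be the dealer's score plus one.
For a rival with score $s$, call $d=k-s$ his \emph{countdown value}; he needs $d$ consecutive wins to get ahead.
The dealer will pay for her $k$th point mostly from a common allowance $\mu\ln\frac{k+1}{k}$ and from a reserve kept for each rival.

For $\mu>0$, $a\ge0$ and integers $1\le d\le k$, with $s=k-d$, define the \emph{reserve}
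\[
 \Phi(a,d,k)=\max_{0<\lambda\le1}\Big\{a(1-\lambda)-\mu\ln\frac{s+d/\lambda}{k}\Big\}.
\]
Taking $\lambda=1$ shows that $\Phi\ge0$.
The derivative in $\lambda$ is $-a+\mu/(\lambda(1+\lambda s/d))$, which is strictly decreasing.
So the maximizer is the largest $\lambda\in(0,1]$ with
\begin{equation}\label{eq:foc}
 a\lambda\,(1+\lambda s/d)\le\mu .
\end{equation}
In particular $\Phi(a,k,k)=g_\mu(a)$, where
\[
 g_\mu(a)=a-\mu-\mu\ln(a/\mu)\ \text{ if }a>\mu,\qquad g_\mu(a)=0\ \text{ otherwise}.
\]
For $\mu=0$ we define $\Phi(a,d,k)=g_0(a)=a$, with maximizer $\lambda=0$.

The function $\nu\mapsto\nu\ln T+\sum_i g_\nu(b_i)$ has the nondecreasing derivative $\ln T-\sum_i\ln\max\{1,b_i/\nu\}$, which vanishes at $\mu(T)$.
This gives the usual dual form of water-filling:
\begin{equation}\label{eq:dual}
 \Lambda(T)=\min_{\nu>0}\Big\{\nu\ln T+\sum_i g_\nu(b_i)\Big\},\quad\text{attained at }\nu=\mu(T).
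\end{equation}

The next two lemmas describe how a reserve changes in one turn.
In both, $\Phi=\Phi(a,d,k)$, $\lambda$ is its maximizer, and $s=k-d$.
Both are immediate for $\mu=0$, so the proofs assume $\mu>0$.

\begin{lemma}\label{lem:loss}
Let $d\ge2$ and $a'=a\,(1-\frac{\lambda}{d-1})$. Then $\Phi(a',d-1,k)\le\Phi$.
\end{lemma}
\begin{proof}
Let $\lambda'$ be the maximizer for $\Phi'=\Phi(a',d-1,k)$.
We claim that $a'\lambda'\le a\lambda$.
This is clear if $\lambda'\le\lambda$.
Otherwise $\lambda<1$, so \eqref{eq:foc} is tight at $\lambda$, and the claim follows from
\[
 a'\lambda'\Big(1+\frac{\lambda'(s+1)}{d-1}\Big)\le\mu=a\lambda\Big(1+\frac{\lambda s}{d}\Big).
\]
Now let $j=1+(d-1)/\lambda'\ge d$, and use the test value $d/j$ in the definition of $\Phi$.
Its logarithmic term equals that of $\Phi'$, so
\[
 \Phi-\Phi'\ \ge\ a\,\frac{j-d}{j}-a'\,\frac{j-d}{j-1}
 \ =\ \frac{j-d}{j}\cdot\frac{a\lambda-a'\lambda'}{d-1}\ \ge\ 0.\qedhere
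\]
\end{proof}

\begin{lemma}\label{lem:win}
Let $0\le\eta\le\frac1{d+1}$ and $\Phi'=\Phi((1-\eta)a,d+1,k+1)$. Then $\Phi'\le\Phi$, and
\[
 \Phi-\Phi'+\mu\ln\frac{k+1}{k}\ \ge\ a\Big((1-\lambda)\eta+\frac{\lambda}{d+1}\Big).
\]
\end{lemma}
\begin{proof}
The argument of the logarithm in $\Phi$ is $1+\frac dk(\frac1\lambda-1)$, and $\frac{d+1}{k+1}\ge\frac dk$.
Hence $\Phi'\le\Phi$.
By \eqref{eq:foc}, the maximizer $\lambda'$ for $\Phi'$ is at least $\lambda$.
The test value $\lambda'd/(d+1)$ in the definition of $\Phi$ gives
\[
 \Phi-\Phi'+\mu\ln\frac{k+1}{k}\ \ge\ a\Big(1-\frac{\lambda'd}{d+1}\Big)-(1-\eta)a(1-\lambda')
 \ =\ a\Big((1-\lambda')\eta+\frac{\lambda'}{d+1}\Big).
\]
The last expression is nondecreasing in $\lambda'$, because $\eta\le\frac1{d+1}$.
\end{proof}

\subsubsection*{The Bidding Strategy.}
A rival who is close to the dealer will be treated as richer than he is.
Call a strictly increasing concave sequence $0=\gamma_0<\gamma_1<\cdots$ a \emph{ladder}.
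Put $\phi_0=0$ and, for $1\le d\le k$,
\[
 \Delta_d=\gamma_d-\gamma_{d-1},\qquad \phi_d=\frac{\gamma_d}{d},\qquad
 \eta_{d,k}=1-\frac{\gamma_{k+1}\gamma_d}{\gamma_k\gamma_{d+1}} .
\]
By concavity, $\gamma_{d+1}/\gamma_d$ is nonincreasing in $d$ and is at most $(d+1)/d$.
Thus $0\le\eta_{d,k}\le\frac1{d+1}$.

The dealer keeps an estimate $c_i$ of the remaining budget of $P_i$, initially $b_i$.
Let $d_i$ be his countdown value.
Given $\mu\ge0$ and a ladder, she plays each turn as follows.
\begin{enumerate}
\item For each $i$, set $a_i=c_i\gamma_k/\gamma_{d_i}$, and find the maximizer $\lambda_i$ for $\Phi(a_i,d_i,k)$.
\item Set $x_i=c_i(\Delta_{d_i}+\lambda_i\phi_{d_i-1})/\gamma_{d_i}\in[0,c_i]$, and bid $\max_i x_i$.
\item If $P_i$ wins the turn, subtract $x_i$ from $c_i$.
\end{enumerate}
The following lemma does not use the normalization $b_1=1$.

\begin{lemma}\label{lem:strategy}
Let $e_1,e_2,\ldots\ge0$ satisfy, for all $1\le d\le k$,
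\begin{align}
 \Delta_d-\gamma_k\eta_{d,k}&\le\gamma_ke_k,\tag{A}\\
 \Delta_d+\phi_{d-1}-\frac{\gamma_k}{d+1}&\le\gamma_ke_k,\tag{B}
\end{align}
where {\rm(B)} is required only if $\mu>0$.
Then no rival ever gets ahead, and the dealer's first $K$ points have winning cost at most
\[
 \sum_i g_\mu(b_i)+\mu\ln(K+1)+b\sum_{k\le K}e_k,\qquad\text{where } b=\max_i b_i .
\]
\end{lemma}
\begin{proof}
Whenever $P_i$ wins, he pays more than $x_i$, so $c_i$ always bounds his remaining budget.
If $d_i=1$, then $x_i=c_i$ and he cannot win the turn.
So he never gets ahead.

Consider the total reserve $\sum_i\Phi(a_i,d_i,k)$, which starts at $\sum_i g_\mu(b_i)$ and is never negative.
If $P_i$ wins a turn, then $d_i$ drops by one and $a_i$ is multiplied by $1-\lambda_i/(d_i-1)$.
Nothing else changes, so by Lemma~\ref{lem:loss} the total reserve does not grow.

If the dealer wins, then $k$ and all $d_i$ grow by one, and each $a_i$ is multiplied by $1-\eta_{d_i,k}$.
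By Lemma~\ref{lem:win}, no reserve grows.
Since no $a_i$ grows in either case, $a_i\le b$ throughout.
Let her winning bid be $x_i$, and drop the index $i$.
Combining (A) and (B) with weights $1-\lambda$ and $\lambda$ gives
\[
 x=\frac{a}{\gamma_k}\Big((1-\lambda)\Delta_d+\lambda(\Delta_d+\phi_{d-1})\Big)
 \le a\Big((1-\lambda)\eta_{d,k}+\frac{\lambda}{d+1}\Big)+be_k .
\]
By Lemma~\ref{lem:win}, this is at most the drop in the total reserve plus $\mu\ln\frac{k+1}{k}+be_k$.
Summing over her wins proves the lemma.
\end{proof}

Note that the error $e_k$ is paid once per point, however many rivals there are.
It remains to make these errors summable.
We use two ladders, and the inequality
\begin{equation}\label{eq:amgm}
 v^2(w-v)\le 4w^3/27\qquad(v,w\ge0).
\end{equation}

\begin{lemma}\label{lem:ladder1}
The ladder $\gamma_d=d/(d+3)$ satisfies {\rm(A)} with $\sum_k e_k<2.45$.
\end{lemma}
\begin{proof}
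For $k=1$ take $e_1=1$. In general, direct calculation gives
\[
 \frac{\Delta_d}{\gamma_k}-\eta_{d,k}
 =\frac{3}{k(k+4)}\Big(1+\frac{(k+3)(3d+2-k)}{(d+1)(d+2)(d+3)}\Big).
\]
By \eqref{eq:amgm}, $(k+3)^2(3d+2-k)\le4(d+5/3)^3\le4(d+1)(d+2)(d+3)$.
So for $k\ge2$ we may take
\[
 e_k=\frac{3(k+7)}{k(k+3)(k+4)}
 =\frac74\Big(\frac1k-\frac1{k+3}\Big)-\frac94\Big(\frac1{k+3}-\frac1{k+4}\Big).
\]
The total is $1+\frac{91}{48}-\frac9{20}<2.45$.
\end{proof}

\begin{lemma}\label{lem:ladder2}
The ladder $\gamma_d=1-2/\sqrt{d+4}$ satisfies {\rm(A)} and {\rm(B)} with $\sum_k e_k<8$.
\end{lemma}
\begin{proof}
Take $e_1=1$, which suffices for $k=1$, and $e_k=3\Delta_k/\gamma_k\le3\ln(\gamma_k/\gamma_{k-1})$ for $k\ge2$.
The total is at most $1+3\ln(1/\gamma_1)<8$.
We must bound the left sides of (A) and (B) by $3\Delta_k$.
Since $\Delta_d=\int_{d+3}^{d+4}x^{-3/2}\,dx$, we have $(d+4)^{-3/2}\le\Delta_d\le(d+3)^{-3/2}$.

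\medskip\noindent{\bf Condition (A).}
Its left side equals $\Delta_{k+1}+X$, where $X=\Delta_d-\Delta_{d+1}\gamma_{k+1}/\gamma_{d+1}$.
It suffices to show that $X\le2\Delta_k$.
If $k+4\le3(d+3)$, then
\[
 X\le\Delta_d-\Delta_{d+1}\le\tfrac32(d+3)^{-5/2}\le\tfrac38(d+3)^{-3/2}
 \le\tfrac{9\sqrt3}{8}(k+4)^{-3/2}\le2\Delta_k .
\]
Otherwise $k+5\ge3d+11\ge\frac94(d+5)$.
Put $v=\sqrt{d+5}$. As $v^2-3v+4>0$,
\[
 \frac{\gamma_{k+1}}{\gamma_{d+1}}\ge1+\frac{2}{3(v-2)}\ge1+\frac{2}{d+3}
 \ge\Big(\frac{d+4}{d+3}\Big)^{3/2}\ge\frac{\Delta_d}{\Delta_{d+1}},
\]
and so $X\le0$.

\medskip\noindent{\bf Condition (B).}
Let $S=\frac1{d+1}-\Delta_d-\phi_{d-1}$, $p=\sqrt{d+3}$ and $y=2/p\in(0,1]$.
From $\Delta_d\le p^{-3}$ and $\phi_{d-1}\le\frac1{p(p+2)}$ we get
\[
 (d+1)^{3/2}S\ \ge\ \sqrt{1-\frac{y^2}{2}}\,\Big(\frac1{1+y}+\frac{y^2}{2}\Big)
 \ \ge\ \frac{(3-y)/4+y^2/2}{1+y^2/2}\ \ge\ 0.65 .
\]
The middle step uses $\frac1{1+y}\ge\frac{3-y}{4}$, and $(1-z)(1+z)^2\ge1$ for $z=y^2/2\le\frac12$.
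The last step is the inequality $7y^2-10y+4\ge0$.
Now put $v=0.65/\sqrt{d+1}$ and $w=2/\sqrt{k+4}$.
By \eqref{eq:amgm}, the left side of (B) is
\[
 \frac{w}{d+1}-S\ \le\ \frac{v^2(w-v)}{0.65^2}\ \le\ \frac{32}{27\cdot0.65^2}\,(k+4)^{-3/2}\ \le\ 3\Delta_k .\qedhere
\]
\end{proof}

\subsubsection*{From Strategies to the OBR.}
We next make precise the attack from the start of this subsection. It works for every $\alpha$.

\begin{lemma}\label{lem:stairs}
Let $1\le m\le n$, and let $h_1>\dots>h_{m+1}\ge1$ be reals with $b_1/h_1\le\dots\le b_m/h_m$.
The rivals can ensure that, within $h_1+\sum_{i\le m}h_i$ turns, either one of them is ahead, or the dealer has $\lfloor h_1\rfloor$ points and winning cost at least $\sum_{i\le m}b_i(1-h_{i+1}/h_i)$.
\end{lemma}
\begin{proof}
For $1\le y\le h_1$, let $i(y)$ be the largest $i\le m$ with $h_i\ge y$.
The function $\theta(y)=b_{i(y)}/h_{i(y)}$ is nonincreasing.
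While the dealer has $y-1$ points, rival $P_{i(y)}$ blocks at $\theta(y)$.
If he is not yet ahead, he has at most $y-1\le h_{i(y)}-1$ points, so he can afford this.
Each $P_i$ wins at most $h_i$ turns and the dealer wins at most $h_1$, which bounds the duration.
If nobody gets ahead of her, her winning cost is at least
\[
 \sum_{y=1}^{\lfloor h_1\rfloor}\theta(y)\ \ge\ \int_1^{h_1}\theta(y)\,dy\ \ge\ \sum_{i\le m}(h_i-h_{i+1})\frac{b_i}{h_i}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For all $n\ge1$, all rival budgets $1=b_1\ge\dots\ge b_n>0$ and all $T\ge2$,
\[
 \Lambda(T)-3\ \le\ \obr_0(T)\ \le\ \Lambda(T)+8 .
\]
\end{theorem}
\begin{proof}
For the upper bound, the dealer uses $\mu=\mu(T)$ and the ladder of Lemma~\ref{lem:ladder2}.
Once she has $\lceil T/2\rceil$ points she cannot be overtaken, and she bids $0$.
Since $\lceil T/2\rceil+1\le T$, Lemma~\ref{lem:strategy} and \eqref{eq:dual} bound her payment by $\Lambda(T)+8$.

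For the lower bound we may assume $T\ge9$, since $\Lambda(T)\le\ln T$ by \eqref{eq:dual} with $\nu=1$.
We must space the $h_i$ so that the attack fits into $T$ turns.
Write $\Pi(m,\nu)=\prod_{i\le m}(b_i/\nu)$.
Let $m\le n$ be the largest index with $\frac32(m+1)(m+2)\Pi(m,b_m)\le T$; the index $1$ qualifies.
There is a positive $\nu\in[b_{m+1},b_m]$ such that $\Pi=\Pi(m,\nu)$ satisfies
\begin{equation}\label{eq:nu}
 \tfrac32(m+1)(m+2)\,\Pi\ \le\ T\ \le\ \tfrac32(m+2)(m+3)\,\Pi .
\end{equation}
Indeed, decrease $\nu$ from $b_m$ until the left inequality is tight or $\nu=b_{m+1}$.
In the second case $m<n$ and $\Pi=\Pi(m+1,b_{m+1})$, so the right inequality holds by the maximality of $m$.

Set
\[
 h_1=\frac T3,\qquad h_{i+1}=h_i\cdot\frac{\nu}{b_i}\cdot\frac{i}{i+2}\quad(1\le i\le m).
\]
By \eqref{eq:nu}, $h_{m+1}\ge1$.
For $i<m$ we have $b_{i+1}/h_{i+1}\ge b_i/h_i$, because $b_{i+1}\ge\nu$.
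Moreover $h_i\le2h_1/(i(i+1))$, so the attack of Lemma~\ref{lem:stairs} lasts at most $3h_1=T$ turns.
Therefore
\[
 \obr_0(T)\ \ge\ \sum_{i\le m}\Big(b_i-\nu+\frac{2\nu}{i+2}\Big)\ \ge\ \sum_{i\le m}(b_i-\nu)+2\nu\ln\frac{m+3}{3}.
\]
On the other hand, \eqref{eq:dual} and \eqref{eq:nu} give
\[
 \Lambda(T)\ \le\ \sum_{i\le m}(b_i-\nu)+\nu\ln\frac T\Pi\ \le\ \sum_{i\le m}(b_i-\nu)+\nu\ln\frac{3(m+3)^2}{2}.
\]
The two right sides differ by $\nu\ln\frac{27}{2}<3$.
\end{proof}

\begin{theorem}\label{thm:limit}
For all $n\ge1$ and all rival budgets $1=b_1\ge\dots\ge b_n>0$,
\[
 \Sigma+2\ \le\ \lim_{T\to\infty}\obr_0(T)\ \le\ \Sigma+2+0.45\,b_2 .
\]
\end{theorem}
\begin{proof}
For the upper bound, split the budget of $P_1$ into $1-b_2$ and $b_2$.
The dealer runs the strategy with $\mu=0$, the ladder of Lemma~\ref{lem:ladder1}, and the initial estimate $c_1=b_2$ in place of $b_1$.
She keeps a further estimate $c_0$, initially $1-b_2$.
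She adds $x_0=2c_0/(d_1(d_1+1))$ to every bid, and subtracts $x_0$ from $c_0$ whenever $P_1$ wins.
(This extra bid is the limiting form of the strategy of \cite{CCH}.)

Now $c_0+c_1$ bounds the remaining budget of $P_1$, and she bids at least this much when $d_1=1$.
So no rival gets ahead, and the accounting in Lemma~\ref{lem:strategy} still applies to the bids without $x_0$.
The quantity $c_0(1+2/d_1)$ drops by $x_0$ when she wins, and is unchanged when a rival wins.
Hence the extra winning cost is at most $3(1-b_2)$.
Her whole winning cost is at most
\[
 3(1-b_2)+(\Sigma-1+b_2)+2.45\,b_2=\Sigma+2+0.45\,b_2 .
\]

For the lower bound, fix an integer $K\ge2$ and let $T$ be large.
Until the dealer has $K$ points, $P_1$ blocks at $r_{p,q}c$, where $c$ is his remaining budget, $K-p$ is her score and $K-q$ is his.
By Fact~\ref{fact:cch}, her winning cost plus $m_{p,q}c$ never decreases unless he gets ahead.
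So her first $K$ points cost at least $m_{K,K}=3K/(K+2)$.

Next, for $i=2,\dots,n$, rival $P_i$ blocks at $b_i/K^i$ while her score lies in $[K^{i-1},K^i)$.
He can afford this unless he is already ahead, and it costs her at least $(1-1/K)b_i$.
No score exceeds $K^n$ during the attack, so it fits into $T$ turns.
As $K\to\infty$, the lower bound on her winning cost tends to $\Sigma+2$.
\end{proof}

\begin{corollary}
Suppose that all $n$ rivals have budget $1$ and that $T\ge2$. Then:
\begin{enumerate}
\item $-3\le\obr_0(T)-n(1-T^{-1/n})\le8$.
\item $\obr_0(T)=\ln T+O(1)$ if $n\ge\ln^2T$, and $\obr_0(T)=n+O(1)$ if $T\ge n^n$.
\item $n+2\le\lim_{T\to\infty}\obr_0(T)\le n+2.45$.
\end{enumerate}
\end{corollary}

\subsection{Analysis for All-Pay Auctions}
When losing bids cost money, the rivals have a second weapon.
We say that a rival \emph{drains} the dealer if he blocks at his whole remaining budget, turn after turn, until she wins a turn.

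\begin{lemma}\label{lem:drain}
In any play, the dealer pays at most her winning cost plus $\alpha\Sigma$.
Conversely, suppose that the rivals only block, and that each $P_i$ with $i\in I$ completes a drain.
Then she pays at least her winning cost outside the drains plus $\alpha\sum_{i\in I}b_i-T\epsilon$.
\end{lemma}
\begin{proof}
Each of her losing bids is less than a payment of some rival, so these bids sum to at most $\Sigma$.

For the converse, take $i\in I$, and consider all turns won by $P_i$ up to the end of his drain, together with the turn that ends it.
On the former she bid at least his payment minus $\epsilon$, and on the latter at least his remaining budget.
So her bids on these turns total at least $b_i$, less $\epsilon$ per turn.
She pays at least a fraction $\alpha$ of each bid, and these sets of turns are disjoint for different $i$.
\end{proof}

\begin{theorem}\label{thm:allpay}
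For all $n\ge1$, all rival budgets $1=b_1\ge\dots\ge b_n>0$ and all $\alpha\in[0,1]$,
\[
 (1+\alpha)\Sigma+2\ \le\ \lim_{T\to\infty}\obr_\alpha(T)\ \le\ (1+\alpha)\Sigma+2+0.45\,b_2 .
\]
In particular, the limit for one rival is $3+\alpha$.
Moreover, if $T\ge2(n+1)^2$, then
\[
 \alpha\Sigma+\Lambda(T)-\ln(2n+2)\ \le\ \obr_\alpha(T)\ \le\ \alpha\Sigma+\Lambda(T)+8 .
\]
\end{theorem}
\begin{proof}
The bounds on the winning cost in the proofs of Theorems~\ref{thm:main} and~\ref{thm:limit} hold for every $\alpha$.
So both upper bounds follow from Lemma~\ref{lem:drain}.
For the lower bound on the limit, run the attack of Theorem~\ref{thm:limit} and then let every rival drain.
No score exceeds $K^n+n$ before this finishes or a rival gets ahead.
Apply Lemma~\ref{lem:drain} with $T$ large, and let $\epsilon\to0$ and then $K\to\infty$.

For finite $T$, put $H=T/(2n+2)\ge n+1$ and $\nu=\mu(H)$.
Apply Lemma~\ref{lem:stairs} to the rivals with $b_i>\nu$, taking $h_1=H$ and $h_{i+1}=h_i\nu/b_i$.
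This forces a winning cost of at least $\Lambda(H)$.
Then let every rival drain.
No score exceeds $H+n\le2H$, so at most $T$ turns are used.
Hence $\obr_\alpha(T)\ge\alpha\Sigma+\Lambda(H)$.
Finally, $\Lambda(T)\le\Lambda(H)+\nu\ln(T/H)$ by \eqref{eq:dual}, and $\nu<1$.
\end{proof}

\subsection{Further Discussion}
The dealer's strategies need to know who won each turn, but not the price.
Since \eqref{eq:foc} is quadratic, a turn takes $O(n)$ arithmetic operations and square roots once $\mu$ is known.
The strategy of Theorem~\ref{thm:limit} does not need to know $T$.

\subsubsection*{Allowing a Deficit.}
Following \cite{CCH}, suppose that the dealer is content to finish at most $Q-1$ points behind each rival, for an integer $Q\ge1$.
For first-price auctions and $T\ge2Q$, the OBR then lies between $\Lambda(T/Q)-3$ and $\Lambda(T/Q)+8$.

To see this, give her $Q-1$ free points.
Her strategy, with $\mu=\mu(T/Q)$, starts from $k=d_i=Q$ with reserves $g_\mu(b_i)$.
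It stops with $k\le Q+\lceil T/2\rceil\le T$, so the allowances total at most $\mu\ln(T/Q)$.
The rivals take the numbers $h_i$ built for $T/Q$, which need not be an integer, and multiply them by $Q$.
The sum and the integral in Lemma~\ref{lem:stairs} then start at $Q$, and give the same bound.

\section{Bounding the Optimal Budget Ratio: Fixed Value}
In this section all values and all rival budgets equal $1$.
The rivals can no longer end the contest early, so the dealer may fall behind and recover later.

\subsection{Analysis for First-Price Auctions}
We give two strategies for the dealer. The first is analysed for every $\alpha$.

\begin{lemma}\label{lem:fixup1}
For all $n,T\ge1$, we have $\fix_\alpha(n,T)\le\max_{1\le z\le n+1}\{1+\ln z+\alpha(n+1-z)\}$.
\end{lemma}
\begin{proof}
Let $K=\lceil T/(n+1)\rceil$. With score $s$, the dealer bids $1/\max\{K,s+1\}$.
Let $w$ be her final score.
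All her bids are at least $1/\max\{K,w+1\}$, so each rival gets at most $\max\{K-1,w\}$ points.
Since $(n+1)(K-1)<T$, we must have $w\ge K$, and she wins.
Put $z=w/K\in[1,n+1]$.
Her winning cost is at most $1+\ln z$.
She makes at most $(n+1-z)K$ losing bids, each at most $1/K$.
\end{proof}

\begin{lemma}\label{lem:fixup2}
For all $n\ge1$ and $T\ge2$, we have $\fix_0(n,T)\le\ln(T/\ln T)+2$.
\end{lemma}
\begin{proof}
Let $B=\ln(T/\ln T)+2\ge3$.
Let $s$ be the dealer's score, $R$ her remaining budget, $z=s+R$, and $\tau$ the number of turns left.
She bids $1/z$ while $\tau>R$.
As soon as $\tau\le R$, she switches to bidding $1$ and wins all remaining turns.

Before the switch, the value of $z$ after $j$ wins is given by $z_0=B$ and $z_{j+1}=z_j+1-1/z_j$.
Thus $z_j$ increases, $2+j/2\le z_j\le B+j$, and $z_{j+1}-1=(z_j-1)(1+1/z_j)$.
Using $x\le\ln(1+x)+x^2/2$ and $B-1\ge\frac12\ln T$, we get
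\[
 \sum_{j<T}\frac1{z_j}\ \le\ \ln\Big(1+\frac{T}{B-1}\Big)+\frac23\ \le\ \ln\frac{3T}{\ln T}+\frac23\ <\ B .
\]
So her money lasts, and the switch occurs at the latest when $\tau=0$.

If she switches at the start, she wins every turn.
Otherwise $\tau+1>R$ at the switch, so her final score $s+\tau$ is at least $\lfloor z\rfloor$.
Each rival has paid more than $1/z$ per point, so he has at most $\lfloor z\rfloor$ points.
\end{proof}

For the lower bound, the rivals tolerate a certain deficit.
If the dealer uses it up, they make her pay for a recovery and then restart the attack.

\begin{lemma}\label{lem:fixlow}
Let $\alpha\in[0,1]$.
Consider a position with $t$ turns left in which some $m\ge1$ rivals still have budget $1$, and put $u=t/m$.
Suppose that $u\ge\ln m$, that the dealer's score is at most $u$, and that her remaining budget $B$ is less than $\ln m-15$.
Then the rivals can defeat her.
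\end{lemma}
\begin{proof}
We use induction on $m$.
Since $B\ge0$, there is nothing to prove unless $m>e^{15}$, and then $u>15$.
Put
\[
 D=40000,\qquad C=2+\ln(8D),\qquad y_0=\lceil Du\rceil,\qquad H=t/3,\qquad h_i=\frac{2H}{i(i+1)} .
\]
Note that $y_0\le2Du<H$.

\medskip\noindent{\bf Stage 1.}
A counter $y$ starts at $y_0$ and grows by one with each win of the dealer.
Her score is thus at most $y-(D-1)u$.
While $h_{i+1}<y\le h_i$, the $i$th of the $m$ rivals blocks at $\theta(y)=1/h_i$.
The stage ends when $y>H$, or when some rival has won $y$ turns in this stage.

Every index $i$ in use has $i^2\le2H/y_0\le m/D$, so at most $m/4$ rivals are needed.
The $i$th of them wins at most $h_i$ turns, which he can afford.
The stage lasts fewer than $H+\sum_ih_i=t$ turns.

Let $y_1$ be the final counter. We have $\theta(y)\le1/y$ on $(0,H]$, and
\[
 \int_0^H\Big(\frac1y-\theta(y)\Big)dy=\sum_{i\ge1}\Big(\ln\frac{i+2}{i}-\frac{2}{i+2}\Big)\le\ln\frac92<2 ,
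\]
because the $j$th partial sum is at most $\ln\frac{(j+1)(j+2)}{2}-2\ln\frac{j+3}{3}$.
As $\theta$ is nonincreasing, the dealer pays at least $\ln(\min\{y_1,H\}/y_0)-2$.
If $y_1>H$, this is at least $\ln m-\ln(6D)-2>B$, which is impossible.
So $y_1\le H$, some rival has at least $y_1$ points, and she has paid at least $\ln(y_1/y_0)-2$.

\medskip\noindent{\bf Stage 2.}
Take $\lfloor m/2\rfloor\ge m/3$ unused rivals.
When $\tau$ turns are left, counting the current one, one of them blocks at
\[
 \beta(\tau)=\min\Big\{\frac12,\ \frac{\sqrt{t/\tau}}{12u}\Big\}.
\]
Since $\sum_{\tau\le t}\beta(\tau)<m/6$, one of them always has more than $\frac12$ left and can do so.
Let $S$ be the dealer's winning cost within this stage.
The stage ends with her first win after which $S\ge C+\ln(t/\tau)$, where $\tau$ refers to the turn just won.

We count her wins that do not end the stage.
At most $2B\le2u$ of them have $\beta(\tau)=\frac12$.
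Each of the others raises $S$ to some $S'<C+\ln(t/\tau)$, so that $S'-S\ge e^{(S'-C)/2}/(12u)$.
By convexity,
\[
 e^{-S/2}-e^{-S'/2}\ \ge\ \tfrac12(S'-S)\,e^{-S'/2}\ \ge\ \frac{e^{-C/2}}{24u}.
\]
Since $e^{-S/2}$ starts at $1$ and stays positive, there are at most $24e^{C/2}u$ such wins.
In all, she wins at most $2u+24e\sqrt{8D}\,u+1<37000u<(D-1)u$ turns in this stage.
Her score therefore stays below $y_1$.
So she loses unless the stage ends with $t'=\tau-1\ge1$ turns left.

\medskip\noindent{\bf Restart.}
In that case $\tau\le2t'$, and in the two stages she has paid at least
\[
 \ln\frac{y_1}{2Du}-2+C+\ln\frac{t}{2t'}\ =\ \ln m-\ln\frac{t'}{2y_1}.
\]
Her remaining budget is less than $\ln(t'/(2y_1))-15$.
Hence $t'>2y_1$, and that budget is less than $\ln m'-15$ for $m'=\lfloor t'/y_1\rfloor$.
Now $m'\le m/D$, while at least $m/4$ of the $m$ rivals are unused.
Also $t'/m'\ge y_1$, and $y_1$ exceeds both her score and $\ln m'$.
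The induction hypothesis applies to $m'$ and $t'$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $n\ge1$, $T\ge2$ and $L=\ln\min\{n,T/\ln T\}$. Then
\[
 L-16\ \le\ \fix_0(n,T)\ \le\ L+2 .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:fixup1} and~\ref{lem:fixup2}, as $1+\ln(n+1)\le2+\ln n$.
For the lower bound, let $m=\lfloor e^L\rfloor$, so that $1\le m\le\min\{n,T\}$ and $T/m\ge\ln T\ge\ln m$.
Lemma~\ref{lem:fixlow}, applied to the initial position, gives $\fix_0(n,T)\ge\ln m-15\ge L-16$.
\end{proof}

\subsection{Analysis for All-Pay Auctions}
Lemma~\ref{lem:drain} holds for the fixed value too, with the same proof. This time the rivals drain first.

\begin{theorem}\label{thm:fixedallpay}
Let $n\ge1$, $0<\alpha\le1$, $M=\min\{n,1/\alpha\}$ and $T\ge(n+1)^3$. Then
\[
 \alpha n+\ln M-17\ \le\ \fix_\alpha(n,T)\ \le\ \alpha n+\ln M+2 .
\]
For the standard all-pay auction, $\lim_{T\to\infty}\fix_1(n,T)=n+1$.
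\end{theorem}
\begin{proof}
For $1\le z\le n+1$, we have $\ln z-\alpha(z-1)\le\ln\min\{n+1,1/\alpha\}$.
So Lemma~\ref{lem:fixup1} gives the upper bound, and also $\fix_1(n,T)\le n+1$.

Now fix a winning strategy of the dealer.
It earns her at least $T/(n+1)\ge(n+1)^2$ points in every play.
Choose $1\le m\le n$, and let $n-m$ rivals drain one after another.
All these drains are completed.
Afterwards her score is $n-m$, she has paid at least $\alpha(n-m)-T\epsilon$, and $t\ge T/(n+1)-n\ge mn$ turns remain.
By Lemma~\ref{lem:fixlow}, she must still have at least $\ln m-15$.
Taking $m=\lfloor M\rfloor$ and $\epsilon\to0$ gives the lower bound.

For the limit with $\alpha=1$, take $m=1$ instead, and put $j=\lfloor(t+n-1)/2\rfloor+1$.
The last rival would beat the dealer if he got $j$ points.
So he never gets that many, he can always afford to block at $1/j$, and she wins at least $t-j+1$ of the remaining turns.
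He blocks at $1/j$ until she has won $t-j$ of them, and then he drains.
By Lemma~\ref{lem:drain}, she pays at least $n+(t-j)/j-T\epsilon$ in all.
Let $\epsilon\to0$.
Since $t\ge T/(n+1)-n$, the ratio $(t-j)/j$ tends to $1$ as $T\to\infty$.
\end{proof}

\section{Conclusions and Future Work}
We have extended the budget ratio analysis of \cite{CCH} from one rival to any number.
For first-price auctions, the OBR is determined up to an additive constant for all $n$ and all $T\ge2$, with arbitrary budgets in the value-set game and equal budgets in the fixed-value game.
Under the same assumptions on the budgets, this also holds for all-pay auctions as $T\to\infty$.

Several questions remain.
In the value-set game we do not know the exact limit for any $n\ge2$; for two equal rivals and first-price auctions it lies in $[4,4.45]$.
Our all-pay bounds for finite $T$ require $T$ to be polynomially large in $n$, and for the value set they leave a gap of order $\ln n$.
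The fixed-value game with unequal budgets is also open.

\end{document}
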